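# Exact Interval-Based Aggregation of Lossless Energy Resources: Consistent Dispersions over the Whole Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of storage devices is often scheduled as one time-varying battery whose limits are the sums of the individual limits. Appino, Hagenmeyer and Faulwasser gave sufficient conditions under which the stored energy can be dispersed so that this model is exact for one step. We show that this does not guarantee that a schedule can be tracked, and we settle the whole-horizon problem for lossless, uncoupled devices with time-varying interval constraints. Once the energy bounds are tightened to attainable values, we obtain necessary and sufficient conditions for exactness when the dispersion may use (i) the entire schedule, (ii) its past and present, or (iii) only the time and the current aggregated energy. For rational data, deciding (i) or (ii) is coNP-complete even for two devices, whereas (iii) can be decided in polynomial time. We also construct a causal dispersion that is feasible whenever any causal dispersion is. Otherwise, its constraint violations are bounded at every step by twice an explicit defect of the population.

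## I. Introduction

Coordinating many Energy-Constrained Distributed Energy Resources (EC-DERs) calls for models whose size does not grow with the population. The simplest such model adds up the power and energy limits of the devices [2]. A schedule is computed for the resulting battery and is dispersed to the devices later. Optimality is preserved if this second step always succeeds.

The closest work is that of Appino, Hagenmeyer and Faulwasser [1]. They call a dispersion of the stored energy *consistent* if the population can reach, in one step, every total energy that the aggregated model can reach. Their Theorem 1 shows that, under two assumptions on each device, the minimizers of a convex cost are consistent. Their Theorem 2 provides a consistent dispersion at the next step. However, that dispersion need not be reachable from the current one, so the tracking guarantee inferred after their Theorem 2 fails (Example 1).

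The true aggregate set is known to be a generalized polymatroid, described by exponentially many inequalities [3], [4]. Some of its vertices can be generated by extreme charging actions [5]. Compact exact descriptions exist for certain populations that only discharge or only charge [6], [7]. The summed model is exact for homothetic devices [8], [9], and the realizability guarantee of [10], which includes losses, assumes a uniform power-to-energy ratio. Causal emulation of batteries by deferrable loads is studied in [11].

To our knowledge, these works leave open the following question: *For which populations is the summed model exact over the whole horizon, and how does the answer depend on the information available when the energy is dispersed?*

We answer it for the lossless model of [1]. The contributions are:

- We extend [1, Thm. 1] to a necessary and sufficient criterion for any horizon, using only the first assumption of [1] (Theorem 1).
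- For tightened energy bounds, we characterize open-loop, causal and point-wise exactness (Theorem 2). We also give a causal rule with an error bound for populations that are not exact (Theorem 3).
- In the same setting, we determine the complexity of the three notions for rational data (Theorem 4).
- We classify the time-invariant batteries that aggregate exactly for all horizons, provided each capacity covers one full charging step plus one full discharging step (Corollary 1).

The open-loop criterion is the part nearest to earlier work. It uses extreme actions as in [3], [5], and its proof lifts vertices as in the classical theory of Minkowski summands [12]. The main novelty lies in the causal and point-wise results and in the complexity classification.

Section II states the problem, and Section III explains the limits of one-step consistency. Section IV introduces our tools. Section V contains the main results and their proofs. Sections VI and VII discuss them and conclude.

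## II. Scheduling with an Aggregated Model

### A. Energy-Constrained Devices

Consider $N$ devices with energy states $e(k)\in\mathbb R^N$, $k=0,\dots,K$, and dynamics $e(k+1)=e(k)+\delta p(k)$. Write $\ell_k\le u_k$ for the vectors of energy limits and $a_k\le b_k$ for the vectors of power limits multiplied by $\delta$. A trajectory is *feasible* if
$$
\ell_k\le e(k)\le u_k,\qquad a_k\le e(k+1)-e(k)\le b_k. \tag{1}
$$
The initial state is $e^0$. Inequalities, minima and maxima of vectors are componentwise. Two vectors are *comparable* if one is at most the other. A *chain* is a set of pairwise comparable vectors.

### B. The Aggregated Model

We call $s(x)=\sum_jx_j$ the *level* of $x$. Let $L_k,U_k,A_k,B_k$ be the levels of $\ell_k,u_k,a_k,b_k$, and put $I_k=[L_k,U_k]$. A *schedule from* $(k,E)$ is a sequence $E(k)=E,E(k+1),\dots,E(K)$ with
$$
E(i)\in I_i,\qquad A_i\le E(i+1)-E(i)\le B_i. \tag{2}
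$$
Unless stated otherwise, schedules start from $(0,s(e^0))$. A trajectory *tracks* a schedule if $s(e(i))=E(i)$ for all $i$.

We repeatedly use the following *forcing* property. In a feasible trajectory, an aggregated step $A_i$ or $B_i$ forces the step $a_i$ or $b_i$. Likewise, a level $L_i$ or $U_i$ forces the state $\ell_i$ or $u_i$.

### C. Problem Statement

**Definition 1 (Exactness).** The aggregated model is

- *open-loop exact* if every schedule is tracked by a feasible trajectory from $e^0$;
- *causally exact* if these trajectories can be chosen so that $e(k)$ depends only on $E(0),\dots,E(k)$;
- *point-wise exact* if they can be chosen in the form $e(k)=\phi_k(E(k))$.

The trackable schedules form a polytope inside (2). By separation, open-loop exactness holds if and only if aggregation preserves the optimal value of every continuous cost of the schedule. Point-wise exactness corresponds to the mode of operation proposed in [1].

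**Assumption 1 (Viability).** For all $k<K$, $\ \ell_{k+1}\le\ell_k+b_k$ and $u_k+a_k\le u_{k+1}$.

**Assumption 2 (Reachability).** $\ell_0=u_0=e^0$, and for all $k<K$, $\ \ell_k+a_k\le\ell_{k+1}$ and $u_{k+1}\le u_k+b_k$.

Assumption 1 is [1, Ass. 1]. It implies that every partial schedule extends to time $K$. Assumption 2 implies that every level in $I_k$ can be reached from time $0$. We do not need the condition $b_k-a_k\le u_{k+1}-\ell_{k+1}$ contained in [1, Ass. 2].

**Remark 1.** Both assumptions are normalizations. If (1) is feasible, they hold once each energy interval is replaced by the values attained on feasible trajectories from $e^0$. The original model is exact if and only if the tightened model is exact and has the same schedules. If the power limits are tightened too, every summed bound is attained by a feasible trajectory. The summed model is then exact whenever *any* single time-varying battery is.

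## III. The Limits of One-Step Consistency

For $x\in\mathbb R^N$ let
$$
|x|_+=\sum_j\max\{x_j,0\},\qquad \kappa(x)=\min\{|x|_+,|-x|_+\}.
$$
The function $|\cdot|_+$ is convex and subadditive, and $|x|_+-|-x|_+=s(x)$. Hence $\kappa(x)=|x|_+$ if $s(x)\le0$, and $\kappa(x)=|-x|_+$ if $s(x)\ge0$. In particular, $\kappa$ is convex on each of these half-spaces. Moreover, $\kappa(y-z)=0$ if and only if $y$ and $z$ are comparable, and
$$
\kappa(y-z)=\min\{s(y),s(z)\}-s(\min\{y,z\})=s(\max\{y,z\})-\max\{s(y),s(z)\}. \tag{3}
$$

Define the *defect* of $x$ at time $k$ by
$$
\gamma(k,x)=\max\bigl\{|\ell_k-x|_+,\ |x-u_k|_+,\ \kappa(x+a_k-\ell_{k+1}),\ \kappa(x+b_k-u_{k+1})\bigr\}, \tag{4}
$$
where the last two terms are omitted for $k=K$.

Under Assumption 1, the feasible successors of $x\in[\ell_k,u_k]$ form the nonempty box $[x^-,x^+]$, with
$$
x^-=\max\{x+a_k,\ell_{k+1}\},\qquad x^+=\min\{x+b_k,u_{k+1}\}.
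$$
By (3), the last two terms of (4) are the gaps between the endpoints of $[s(x^-),s(x^+)]$ and those of the interval allowed by (2). Thus $\gamma(k,x)=0$ says precisely that $x$ is a consistent dispersion in the sense of [1]. In that case
$$
x^-\in\{x+a_k,\ell_{k+1}\},\qquad x^+\in\{x+b_k,u_{k+1}\}. \tag{5}
$$
The cost used in [1, Thm. 1] is
$$
d(k,x)=|\ell_{k+1}-a_k-x|_++|x+b_k-u_{k+1}|_+.
$$

**Example 1 (Consistency does not propagate).** Take two batteries with steps in $[-1,1]$, energy ranges $[0,2]$ and $[0,6]$, and $e^0=(1,3)$. Both assumptions of [1] hold, and $e^0$ is consistent. The schedule $4,6,8$ forces $e(1)=(2,4)$, from which the highest reachable level is $7$. The only consistent dispersion of $E(1)=6$ is $(1,5)$, and it cannot be reached from $e^0$. ∎

## IV. Feasibility along Full-Power Paths

**Definition 2.** A vector $x$ with $s(x)\in I_k$ is *horizon-consistent* at time $k$ if every schedule from $(k,s(x))$ is tracked by a feasible trajectory starting at $x$.

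Example 1 suggests examining the states that are forced by operation at full power. We organize them in a directed graph.

- A *node* is a pair $(k,x)$ with $s(x)\in I_k$. The vector $x$ need not lie in $[\ell_k,u_k]$.
- An *arc* leads from $(k,x)$ to $(k+1,x+q)$, for $q\in\{a_k,b_k\}$, whenever both are nodes. *Paths* follow the direction of the arcs and may have length zero.
- The *corners* are the nodes $(k,\ell_k)$ and $(k,u_k)$.
- An *anchor* is a node from which a path leads to a corner.

If $\gamma(k,x)=0$, every arc from $(k,x)$ ends at $x^-$ or $x^+$, and hence inside $[\ell_{k+1},u_{k+1}]$.

We use three sets of nodes, $\mathcal X_{\rm o}\subseteq\mathcal X_{\rm c}\subseteq\mathcal X_{\rm p}$:

- $\mathcal X_{\rm o}$ consists of the nodes on paths that start at corners.
- $\mathcal X_{\rm c}$ consists of the nodes on paths that start at anchors.
- $\mathcal X_{\rm p}$ consists of the nodes connected to a corner when the directions of the arcs are ignored.

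The first two sets are finite. The three sets will correspond to the three notions of exactness, which are distinct.

**Example 2.** Let $N=K=2$ and $e^0=0$.

(a) Take $b_0=u_1=(1,1)$, $b_1=(3,3)$, $u_2=(2,4)$, $a_k=-b_k$ and $\ell_k=-u_k$. The defect vanishes on $\mathcal X_{\rm o}$, so the model is open-loop exact by Theorem 2 below. The schedules $0,0,6$ and $0,0,-6$ force $e(1)=(-1,1)$ and $e(1)=(1,-1)$, respectively. Hence the model is not causally exact.

(b) Take $a_k=\ell_k=0$, $b_0=u_1=(1,0)$, $b_1=(0,1)$ and $u_2=(1,1)$. Only one device can move at each step, and the model is causally exact. The schedules $0,1,1$ and $0,0,1$ force different states $e(2)$, so it is not point-wise exact. ∎

Anchors also yield a causal dispersion.

**Definition 3 (Interpolation rule).** Given $e(k)$ and $E(k+1)$, let $Z$ consist of the anchors at time $k+1$ and the two vectors $e(k)+a_k$ and $e(k)+b_k$. Choose $z_1\in Z$ with the largest level not above $E(k+1)$, and $z_2\in Z$ with the smallest level not below it. Let $e(k+1)$ be a point of level $E(k+1)$ on the segment from $z_1$ to $z_2$.

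## V. Existence and Computation of Horizon-Consistent Dispersions

Fix $k<K$ and $E\in I_k$. For $x$ of level $E$, define
$$
D(k,x)=\sum d(m,\,x+q_k+\dots+q_{m-1}), \tag{6}
$$
where the sum runs over the step sequences $(q_k,\dots,q_{m-1})$ of all paths from $(k,x)$ that end at a time $m<K$. These sequences depend on $x$ only through $E$. Hence $D$ is convex and separable over the devices on this level, although it may have exponentially many terms.

A corner at a time $m>k$ is *attainable* from $(k,E)$ if some schedule from $(k,E)$ passes through its level at time $m$.

**Theorem 1 (Horizon-consistent dispersions).** *Suppose Assumption 1 holds.*

*(a) A vector $x$ of level $E$ is horizon-consistent at time $k$ if and only if $\gamma$ vanishes on all paths that start at $(k,x)$ or at a corner attainable from $(k,E)$.*

*(b) If such a vector exists, then the horizon-consistent vectors of level $E$ are exactly the minimizers of $D(k,\cdot)$ over $\{x\in[\ell_k,u_k]: s(x)=E\}$.*

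For $K=k+1$ we have $D=d$. The assumptions of [1] give
$$
\ell_k\le\ell_{k+1}-a_k\le u_{k+1}-b_k\le u_k.
$$
The polygonal line through these four vectors contains a point of zero defect at every level in $I_k$. Therefore [1, Thm. 1] is the one-step case of Theorem 1.

For the next result we also need the time-reversed defect
$$
\gamma^{\rm r}(k,x)=\max\{\kappa(x-b_{k-1}-\ell_{k-1}),\ \kappa(x-a_{k-1}-u_{k-1})\},\qquad \gamma^{\rm r}(0,x)=0.
$$

**Theorem 2 (Exactness of the aggregated model).** *Suppose Assumptions 1 and 2 hold. The aggregated model is*

*(a) open-loop exact if and only if $\gamma=0$ on $\mathcal X_{\rm o}$;*

*(b) causally exact if and only if $\gamma=0$ on $\mathcal X_{\rm c}$;*

*(c) point-wise exact if and only if $\gamma=\gamma^{\rm r}=0$ on $\mathcal X_{\rm p}$.*

Part (b) has a quantitative form. The *violations* of a trajectory at time $k$ are
$$
|\ell_k-e(k)|_+,\quad |e(k)-u_k|_+,\quad |e(k)+a_k-e(k+1)|_+,\quad |e(k+1)-e(k)-b_k|_+, \tag{7}
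$$
the last two only for $k<K$. Each is a sum over all devices. Let $\eta=\max_{\mathcal X_{\rm c}}\gamma$.

**Theorem 3 (Causal dispersion of arbitrary populations).** *Suppose Assumptions 1 and 2 hold.*

*(a) The interpolation rule tracks every schedule. At every time, each energy violation is at most $\eta$ and each power violation is at most $2\eta$.*

*(b) For every causal rule that tracks all schedules, there is a schedule on which the sum of all violations over all times is at least $\eta/2$.*

Part (a) bounds the violations per step and part (b) bounds their sum. We therefore do not claim that the rule minimizes either measure when $\eta>0$.

**Theorem 4 (Computation).** *Consider rational data satisfying Assumptions 1 and 2.*

*(a) Deciding open-loop exactness and deciding causal exactness are coNP-complete. This remains true for the tightened model of two devices that differ only in their initial energy.*

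*(b) Suppose all $B_k-A_k$ are integer multiples of some $\omega>0$, and let $R=\sum_k(B_k-A_k)/\omega$. Then both properties can be decided with $O(NK^2(R+1))$ arithmetic operations.*

*(c) Suppose the model is causally exact, and let $C=\max_k(U_k-L_k)$ and $\varepsilon>0$. Then a causal rule using $O(NK(1+KC/\varepsilon))$ arithmetic operations tracks every schedule with every violation at most $\varepsilon$.*

*(d) Point-wise exactness can be decided in time polynomial in the binary size of the data. If it holds, a feasible point-wise rule can be evaluated at rational arguments in polynomial time.*

For time-invariant power limits and arbitrary time-varying energy limits, part (b) gives $O(NK^3)$ operations.

### A. Proof of Theorem 1

*Necessity in (a).* A horizon-consistent node has zero defect, because every first step allowed by (2) extends to a schedule. By forcing, every node on a path from it is again horizon-consistent, and so is every attainable corner. This gives the stated condition.

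*Sufficiency in (a).* Let $\mathcal X$ be the set of nodes on the paths in question, so that $\gamma=0$ on $\mathcal X$. The level of each of these nodes lies on a schedule from $(k,E)$. By (5), $\mathcal X$ is therefore closed under $(i,y)\mapsto(i+1,y^\pm)$. We claim that for $(i,y)\in\mathcal X$:

1. $y$ is comparable with every anchor at time $i$;
2. if $i<K$, then $y+a_i$ and $y+b_i$ are comparable with every anchor at time $i+1$.

We use backward induction. At time $K$ all anchors are corners, so claim 1 holds.

Assume claim 1 at time $i+1$, and let $t$ be an anchor at that time. If $s(t)\le s(y^+)$, then $t\le y^+\le y+b_i$. Otherwise $s(y^+)<s(t)\le U_{i+1}$, so (5) gives $y+b_i=y^+\le t$. The argument for $a_i$ is symmetric. This proves claim 2 at time $i$. Claim 1 follows, since an anchor at time $i$ is either a corner or of the form $t-a_i$ or $t-b_i$.

By convexity, it suffices to track the vertices of the polytope of schedules from $(k,E)$. Take a vertex, and cut the time axis into blocks at every step with $A_i<E(i+1)-E(i)<B_i$. Every block except the first contains a time $m$ with $E(m)\in\{L_m,U_m\}$. Otherwise that block could be shifted slightly in both directions.

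Lift each block to a path by replacing its steps $A_i,B_i$ with $a_i,b_i$. Position the first path so that it starts at $x$. Position each other path so that it passes through the corner of level $E(m)$ at its chosen time $m$. The nodes of the first path lie in $\mathcal X$. On the other paths, the nodes up to time $m$ are anchors, and the nodes from time $m$ on lie in $\mathcal X$.

The power limits hold within blocks. At a cut, the trajectory moves from some $(i,y)\in\mathcal X$ to an anchor $(i+1,t)$, with $s(y+a_i)<s(t)<s(y+b_i)$. Claim 2 gives $y+a_i\le t\le y+b_i$.

The energy limits hold on $\mathcal X$. To treat the anchors, iterate $y\mapsto y^-$ and, separately, $y\mapsto y^+$, both from $x$. This gives two feasible trajectories in $\mathcal X$. By (5), their levels follow the lowest and the highest schedule from $(k,E)$. By claim 1, every lifted anchor lies between them. Thus the lifted trajectory is feasible.

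*Part (b).* We have $|v|_+=\kappa(v)+\max\{s(v),0\}$. On level $E$, the cost $D$ is therefore a constant plus the sum of the $\kappa$-terms of (4) along all paths from $(k,x)$. These terms vanish at a horizon-consistent vector. Hence the minimizers are exactly the vectors in $[\ell_k,u_k]$ of level $E$ at which they all vanish.

For such a vector, induction along arcs shows that the energy limits also hold, so $\gamma=0$ on all paths from it. The condition on attainable corners depends only on $(k,E)$. Part (a) completes the proof. ∎

### B. Proof of Theorem 3

Let $\rho(k,x)$ be the maximum of $\gamma$ over all paths from the node $(k,x)$. Then $\eta$ is the maximum of $\rho$ over the anchors. We first prove two lemmata.

**Lemma 1 (Interpolation).** *Let $(k,y)$ and $(k,z)$ be nodes such that no anchor at time $k$ has a level strictly between $s(y)$ and $s(z)$. Then every $x$ on the segment from $y$ to $z$ satisfies $\rho(k,x)\le\max\{\rho(k,y),\rho(k,z)\}$.*

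*Proof.* We use backward induction. For $k=K$, the function $\rho=\gamma$ is convex.

Let $k<K$ and $q\in\{a_k,b_k\}$. No anchor $t$ at time $k+1$ has a level strictly between $s(y+q)$ and $s(z+q)$, since $t-q$ would then be an anchor excluded by the hypothesis. In particular, neither $L_{k+1}$ nor $U_{k+1}$ lies strictly between these levels.

This has two consequences. First, all four terms of (4) are convex on the segment, which bounds $\gamma(k,x)$. Second, if $x$ is not an endpoint and $(k+1,x+q)$ is a node, then $(k+1,y+q)$ and $(k+1,z+q)$ are nodes too. The induction hypothesis then bounds $\rho(k+1,x+q)$ as required. ∎

**Lemma 2 (Comparison).** *If $\rho(k,x)\le\eta$ and $(k+1,t)$ is an anchor, then $\kappa(x+q-t)\le2\eta$ for $q\in\{a_k,b_k\}$.*

*Proof.* Let $t=t_{k+1},\dots,t_m$ be a path to a corner. Put $v=x+q-t$, $y_k=x$, and $y_i=t_i+v$ for $k<i\le m$. If all $(i,y_i)$ are nodes, they form a path from $(k,x)$. Since $t_m$ is a corner, $\kappa(v)\le\gamma(m,y_m)\le\eta$.

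Otherwise, let $i$ be the first index with $s(y_i)\notin I_i$. By symmetry, assume $s(y_i)>U_i$. Assumption 1 excludes the step $a_{i-1}$, so $y_i=y_{i-1}+b_{i-1}$. Hence
$$
|u_i-y_i|_+=\kappa(y_i-u_i)\le\gamma(i-1,y_{i-1})\le\eta.
$$
Since $t_i$ is an anchor, $|t_i-u_i|_+\le\eta$. Subadditivity gives $\kappa(v)\le|t_i-y_i|_+\le2\eta$. ∎

*Part (a).* We show by induction that $\rho(k,e(k))\le\eta$, which includes the energy bounds. At $k=0$ this holds because $(0,e^0)$ is a corner.

The set $Z$ contains both corners at time $k+1$, as well as $e(k)+a_k$ and $e(k)+b_k$. Hence $z_1$ and $z_2$ exist, and their levels lie in
$$
I_{k+1}\cap[E(k)+A_k,\ E(k)+B_k].
$$
Each of them is an anchor or the end of an arc from $(k,e(k))$, so each has $\rho\le\eta$. Lemma 1 gives $\rho(k+1,e(k+1))\le\eta$.

Now let $z\in\{z_1,z_2\}$. If $z$ is an anchor, Lemma 2 gives
$$
|z-e(k)-b_k|_+=\kappa(z-e(k)-b_k)\le2\eta.
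$$
Otherwise the left-hand side is zero. By convexity, the bound also holds for $e(k+1)$. The lower power limit is symmetric.

*Part (b).* Choose an anchor $(k,t)$, a path from it to a node $(m,y)$ with $\gamma(m,y)=\eta$, and a path from it to a corner. Fix a partial schedule that reaches $s(t)$ at time $k$, and let $x$ be the state chosen by the rule at that time. We compare two continuations, with total violations $V_1$ and $V_2$.

Any vectors $v,w$ of equal level satisfy $|v-w|_+=|w-v|_+=\frac12\|v-w\|_1$. So, during an aggregated step $A_i$ or $B_i$, half the $1$-norm distance between the actual step and $a_i$ or $b_i$ equals a power violation. Similarly, at level $L_i$ or $U_i$, half the distance from the corner equals an energy violation.

The first continuation follows the levels of the path to the corner. The triangle inequality gives $\frac12\|x-t\|_1\le V_1$.

The second continuation follows the levels of the path to $(m,y)$. Let $w$ be the resulting state at time $m$, and let $V'$ be the sum of the power violations at times $k,\dots,m-1$. Then $\frac12\|w-y\|_1\le V_1+V'$. Each term of (4) changes by at most this amount when $y$ is replaced by $w$. Thus
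$$
\gamma(m,w)\ge\eta-V_1-V'.
$$

If $\gamma(m,w)$ is attained by an energy term, it is itself a violation. If it is attained by $\kappa(w+b_m-u_{m+1})$, continue with $E(m+1)=\min\{E(m)+B_m,U_{m+1}\}$. By (3), the next state $w'$ satisfies
$$
\gamma(m,w)=s\bigl(w'-\min\{w+b_m,u_{m+1}\}\bigr)\le|w'-w-b_m|_++|w'-u_{m+1}|_+.
$$
The remaining case is symmetric. In all cases $V_2\ge V'+\gamma(m,w)$, so $V_1+V_2\ge\eta$. ∎

### C. Proof of Theorem 2

Under Assumption 2, $(0,e^0)$ is a corner and all later corners are attainable. Hence (a) follows from Theorem 1. Part (b) follows from Theorem 3.

For (c), call a family of componentwise nondecreasing maps $\phi_k:I_k\to\mathbb R^N$ a *profile* if
$$
s(\phi_k(E))=E,\qquad \phi_k(L_k)=\ell_k,\qquad \phi_k(U_k)=u_k,
$$
and
$$
\phi_{k+1}(E+s(q))=\phi_k(E)+q \tag{8}
$$
whenever $q\in\{a_k,b_k\}$, $E\in I_k$ and $E+s(q)\in I_{k+1}$. By the two assumptions, the range of $E$ in (8) is the possibly empty interval
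$$
J=[L_k,\,U_{k+1}-B_k]\ \text{ for } q=b_k,\qquad J=[L_{k+1}-A_k,\,U_k]\ \text{ for } q=a_k. \tag{9}
$$

**Lemma 3 (Profiles).** *If $\gamma$ vanishes at all corners, then every profile is a feasible point-wise rule.*

*Proof.* The energy limits follow from monotonicity. Let $E\in I_k$ and $E'\in I_{k+1}$ satisfy $E'\le E+B_k$.

If $L_k+B_k>U_{k+1}$, then $\gamma(k,\ell_k)=0$ gives
$$
\phi_{k+1}(E')\le u_{k+1}\le\ell_k+b_k\le\phi_k(E)+b_k.
$$
Otherwise $F=\max\{L_k,E'-B_k\}$ lies in $J$ and is at most $E$. Hence
$$
\phi_{k+1}(E')\le\phi_{k+1}(F+B_k)=\phi_k(F)+b_k\le\phi_k(E)+b_k.
$$
The lower power limit is symmetric. ∎

*Necessity in (c).* Let $\phi$ be a feasible point-wise rule. Every step allowed by (2) occurs in some schedule. By forcing, the set of nodes $(k,\phi_k(E))$ contains the corners and is closed under arcs in both directions. So it contains $\mathcal X_{\rm p}$.

Each of these nodes has a feasible successor (if $k<K$) and a feasible predecessor (if $k>0$) at every level allowed by (2). By (3), both $\gamma$ and $\gamma^{\rm r}$ vanish there.

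*Sufficiency in (c).* We first show that $X_k=\{x:(k,x)\in\mathcal X_{\rm p}\}$ is a chain. Given $x,t\in X_k$, take an undirected walk from $(k,t)$ to a corner and translate it by $x-t$. If the translated walk consists of nodes, its last vector satisfies the energy limits. That vector is then comparable with the corner, so $x$ and $t$ are comparable.

Otherwise, let $(i,y)$ be the first point of the translated walk that is not a node. By symmetry, assume $s(y)>U_i$. By the two assumptions, this point was reached by adding $b_{i-1}$ or by subtracting $a_i$. Since $\gamma=\gamma^{\rm r}=0$ at the preceding node, we get $y\ge u_i$. The corresponding vector of the original walk is at most $u_i$. Hence $x\ge t$.

On a chain, $\|x-t\|_1=|s(x)-s(t)|$. The inverse of $s$ on $X_k$ therefore extends continuously to the closure of $s(X_k)$. Extend it affinely across the remaining gaps to obtain a nondecreasing map $\phi_k$ on $I_k$.

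The endpoints of each nonempty interval $J$ in (9) belong to $s(X_k)$. Translation by $q$ maps the part of $X_k$ with levels in $J$ onto the part of $X_{k+1}$ with levels in $J+s(q)$. Both extensions commute with this translation, which gives (8). Thus $\phi$ is a profile, and Lemma 3 applies. ∎

### D. Proof of Theorem 4

*Part (a).* By Theorem 2, a failure of exactness is certified by a corner and at most $2K$ arcs leading to a node of positive defect. So both problems are in coNP.

For hardness we use PARTITION [13]: given positive integers $w_1,\dots,w_n$, decide whether $\sum_i\pm w_i=0$ for some choice of signs. Put $S_k=w_1+\dots+w_k$, $M=S_n+2$, $K=n+1$ and $\mathbf 1=(1,1)$. Take two devices with energy range $[-3M,M]$, initial state $e^0=(1,-1)$, and
$$
b_k=-a_k=w_{k+1}\mathbf 1\quad(k<n),\qquad b_n=-a_n=M\mathbf 1.
$$
The tightened bounds are $\ell_k=e^0-S_k\mathbf 1$ and $u_k=e^0+S_k\mathbf 1$ for $k\le n$, together with $\ell_K=\ell_n-M\mathbf 1$ and $u_K=M\mathbf 1$. For nodes within the energy limits, the only term of (4) that can be positive is $\kappa(x+b_n-u_K)=\kappa(x)$, at time $n$.

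If a partition exists, a path leads from $(0,e^0)$ to $(n,e^0)$, and $\kappa(e^0)=1$. The model is not open-loop exact, and so not causally exact.

Suppose no partition exists. The only arc into $u_K$ starts at $(n,0)$, and every arc into another corner starts at a corner. Hence an anchor at time $k\le n$ that is not a corner equals $y\mathbf 1$, where $y$ is a signed sum of $w_{k+1},\dots,w_n$ with $|y|\le S_k$. Equality would give a partition, so $|y|\le S_k-1$. This inequality is preserved along arcs up to time $n$.

Thus every node of $\mathcal X_{\rm c}$ at a time $k\le n$ has one of two forms:

- $y\mathbf 1$, with $|y|\le S_k-1$;
- $e^0+y\mathbf 1$, with $y$ a signed sum of $w_1,\dots,w_k$.

All these vectors satisfy the energy limits. At time $n$ they all have $\kappa=0$, because in the second form $y$ is a nonzero integer. Their successors satisfy the energy limits at time $K$. So $\eta=0$, and the model is causally and open-loop exact.

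*Part (b).* The residue of $s(x)-\sum_{i<k}A_i$ modulo $\omega$ is constant along arcs. Assumption 2 gives $U_k-L_k\le\omega R$. Hence $\mathcal X_{\rm c}$ has at most $2(K+1)(R+1)$ levels at each time.

On a fixed level, the condition $\gamma(k,x)=0$ is a system of componentwise upper and lower bounds on $x$. It therefore suffices to store the componentwise minimum and maximum of the nodes at each time and level. These propagate along arcs by translation and by merging sorted lists. One forward pass handles $\mathcal X_{\rm o}$. A backward pass followed by a forward pass handles $\mathcal X_{\rm c}$.

*Part (c).* We thin out the anchors, borrowing the idea behind approximation schemes for subset sum [14]. Since $\eta=0$, Lemma 2 shows that $t-q$ is comparable with every anchor at time $k$, for every anchor $(k+1,t)$ and $q\in\{a_k,b_k\}$. In particular, the anchors at each time form a chain.

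Put $h=\varepsilon/K$ and $T_K=\{\ell_K,u_K\}$. Going backward, let $T_k$ contain the two corners at time $k$. Among the nodes $t-q$ with $t\in T_{k+1}$, add one for each interval $[ih,(i+1)h)$, $i\in\mathbb Z$, that contains the level of such a node. Then $|T_k|\le C/h+4$. Run the interpolation rule with $T_{k+1}$ in place of all anchors. This gives the stated operation count.

We claim that $\kappa(e(k)-t)\le kh$ for all $t\in T_k$. This holds for $T_0=\{e^0\}$. Assume it at time $k$, and take $t\in T_{k+1}$ and $q\in\{a_k,b_k\}$.

If $t-q$ is a node, it is within $1$-norm distance $h$ of an element of $T_k$. Hence $\kappa(e(k)+q-t)\le(k+1)h$. If $s(t-q)<L_k$, then $t-q\le\ell_k$, and so
$$
\kappa(e(k)+q-t)\le|\ell_k-e(k)|_+=\kappa(e(k)-\ell_k)\le kh.
$$
The case $s(t-q)>U_k$ is symmetric.

It follows that $\kappa(z'-z)\le(k+1)h$ for all $z,z'\in Z$. No level of $Z$ lies strictly between $s(z_1)$ and $s(z_2)$, so $\kappa(\cdot-z)$ is convex on the interpolation segment. Therefore $\kappa(e(k+1)-z)\le(k+1)h$ for all $z\in Z$, which proves the claim. Choosing $z$ as $\ell_{k+1}$, $u_{k+1}$, $e(k)+a_k$ and $e(k)+b_k$ bounds the four violations by $\varepsilon$.

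*Part (d).* We use the weighted orbit counting algorithm of Agol, Hass and Thurston [15], restated in [16, Thm. 9.1]:

> Suppose $r$ translations between subintervals of $\{1,\dots,\Lambda\}$ are given, together with a weight function into $\mathbb Z_{\ge0}^{\nu}$ that is constant on each of $m$ intervals and has total weight $W$. The orbits of the generated equivalence relation can be listed, with their summed weights, in time polynomial in $r$, $m$, $\nu$, $\log W$ and $\log\Lambda$.

The list is compressed, with runs of orbits of equal weight reported together. It thus provides the distinct orbit weights and their multiplicities.

Scale the data to integers, and check the necessary condition that $\gamma$ vanishes at the corners. All levels of $\mathcal X_{\rm p}$ are integers. By Lemma 3 and the construction in Section V-C, point-wise exactness is then equivalent to the existence of a profile that is affine between consecutive integers.

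Call a unit interval of some $I_k$ with integer endpoints a *cell*, and number the cells of all times consecutively. A profile of this kind is determined by $\phi_k(L_k)=\ell_k$ and by its slopes on the cells. These slopes lie in the simplex
$$
\Sigma=\{\mu\in\mathbb R^N:\mu\ge0,\ s(\mu)=1\}.
$$

Condition (8) holds on $J$ if and only if it holds at one endpoint and cells paired by the translation have equal slopes. Hence the slopes must be constant on the orbits of at most $2K$ translations. The remaining conditions are
$$
\phi_k(U_k)=u_k,\qquad \phi_{k+1}(L_k+B_k)=\ell_k+b_k,\qquad \phi_{k+1}(U_k+A_k)=u_k+a_k,
$$
where the last two are imposed only if the corresponding interval (9) is nonempty.

Each of these $O(K)$ conditions prescribes the sum of the slopes over an initial part of some $I_k$. The $i$-th condition therefore has the form
$$
\sum_O n_i(O)\,\mu_O=v_i. \tag{10}
$$
Here $\mu_O\in\Sigma$ is the slope on the orbit $O$, the vector $v_i$ is known, and $n_i(O)$ counts the cells of $O$ in the $i$-th initial part.

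Apply the algorithm with the indicator functions of these parts as weights. It returns the polynomially many distinct vectors $n(O)$ with their multiplicities. Averaging the slopes over orbits with the same $n(O)$ preserves (10) and membership in $\Sigma$. Feasibility thus reduces to a linear program of polynomial size, with one slope for each distinct vector.

To evaluate the resulting $\phi_k$ at an integer $E$, run the algorithm again with one more weight coordinate, the indicator of the cells in $[L_k,E]$. This counts how many of those cells carry each slope. Other arguments are handled by linear interpolation. ∎

## VI. Discussion

The results suggest the following procedure.

1. Tighten the device constraints as in Remark 1.
2. Test the notion of exactness that matches the information available to the lower-level controller.
3. If the test succeeds, schedule with (2) and disperse the result with the corresponding rule.
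4. If it fails, split the population into exact groups, or use Theorem 3 to bound the violations.

For time-invariant batteries, both the test and the grouping have a closed form.

### A. Time-Invariant Batteries

**Corollary 1.** *Let $\ell_k=0$, $u_k=c$, $a_k=-\alpha$ and $b_k=\beta$ for all $k$, where $\alpha$ and $\beta$ have positive entries, $\alpha+\beta\le c$, and $0\le e^0\le c$. The following are equivalent.*

*(i) The model is open-loop exact for every $K$.*

*(ii) The model is point-wise exact for every $K$.*

*(iii) At least one of the following holds:*

- *$\alpha$, $\beta$, $c$ and $e^0$ are multiples of one vector.*
- *$\alpha=mg$ and $\beta=ng$ for a vector $g$ and coprime positive integers $m,n$. Moreover, for each $v\in\{e^0,c,c-e^0\}$, the ratios $v_j/g_j$ lie in a common interval $[i_v,i_v+1]$ with $i_v\in\mathbb Z$.*

*Proof.* Clearly (ii) implies (i).

Assume (iii). The ratio condition says exactly that $\{0,e^0,c\}+\mathbb Zg$ is a chain. Let $\phi$ parametrize, by level, the polygonal line through this chain, or the common straight line in the proportional case. This curve is nondecreasing, contains $0$, $e^0$ and $c$, and is invariant under translation by $\alpha$ and by $\beta$. Hence $e(k)=\phi(E(k))$ satisfies (1), which proves (ii).

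Assume (i). Both corners are attainable after sufficiently many steps. By Theorem 1 and time invariance, $\gamma$ vanishes on paths of any length from $x\in\{e^0,c\}$. Consider the path that discharges whenever its level is at least $s(\alpha)$ and charges otherwise. Its level enters $[0,W)$, where $W=s(\alpha+\beta)$, and then moves by the rotation through $s(\beta)$ modulo $W$.

The fraction of charging steps tends to $s(\alpha)/W$, and the path stays in $[0,c]$. Hence $s(\alpha)\beta=s(\beta)\alpha$. The path therefore lies on the line $x+\mathbb R\theta$, where $\theta=\alpha/s(\alpha)$.

If $s(\alpha)/s(\beta)$ is irrational, the levels accumulate at $0$, so $x-s(x)\theta\ge0$. This vector has level zero and must vanish. This is the proportional case.

Otherwise, write $\alpha=mg$ and $\beta=ng$ with $m,n$ coprime. Let $y\in x+\mathbb Zg$ have its level in $[0,s(g))$. By coprimality, the path visits both $y$ and $y+(m-1)g$. Zero defect at the first point gives $y\ge0$, and zero defect at the second gives $y-g\le0$. So every element of $x+\mathbb Zg$ is comparable with $0$, which is the ratio condition for $x$. The reflection $e\mapsto c-e$ gives the condition for $c-e^0$. ∎

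Exactness thus does not require a uniform power-to-energy ratio. For instance, two initially empty batteries with steps in $[-1,1]$ and capacities $2$ and $3$ aggregate exactly. On the other hand, $g$ is proportional to $\delta$. Only proportional populations remain exact for all horizons as $\delta\to0$.

Now let $\alpha=\beta=g$ and $2\le c_j/g_j\le H$ for an integer $H\ge3$. Represent device $j$ by the point $(y,z)=(e_j^0/g_j,\,c_j/g_j)$. The lines on which $y$, $z$ or $z-y$ is an integer cut the region $\{0\le y\le z,\ 2\le z\le H\}$ into $H^2-4$ triangles. By Corollary 1, the devices in one closed triangle form a point-wise exact group.

Hence $H^2-4$ aggregated batteries represent the population exactly, for every $N$ and $K$. No smaller number of groups suffices in general, because devices in the interiors of different triangles cannot belong to a group that is exact for all horizons.

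### B. Limitations

All results concern the model (1). They do not cover network constraints or the grid-side power of devices with conversion losses. Exactness also refers to all schedules, so a model that fails a test may still yield a trackable optimum for a particular cost.

## VII. Conclusion

One-step consistency does not justify interval-based aggregation over a horizon. For lossless, uncoupled devices with tightened energy bounds, exactness is equivalent to consistency on explicit sets of states generated by operation at full power. The relevant set depends on whether the dispersion is open-loop, causal or point-wise, and the last case requires consistency in both time directions. For rational data, the first two properties are coNP-complete to decide but admit pseudo-polynomial tests, while the third can be decided in polynomial time. Extensions to conversion losses and network constraints remain open.
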